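\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Linear Convergence of Recursive Diffeomorphism-Based Regression for Almost All Phase Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recursive diffeomorphism-based regression of Xu, Yang and Daubechies estimates the shape functions $s_k$ in a superposition $\sum_{k=1}^K\alpha_k(t)s_k(N_k\phi_k(t))$ with known amplitudes and phases. Its existing convergence theory needs a well-differentiation condition and stops at a positive error level set by the number of periods. We remove both restrictions for almost all phase functions. When the frequencies are large, the iterates converge linearly to the exact shapes, for all square integrable shapes. For $C^2$ phases the convergence ratio is at most $N^{-1/2+o(1)}$, where $N=\min_kN_k$, and this exponent is optimal. A Gauss--Seidel form of the method converges linearly even with few periods, under a sharp condition that becomes $\sum_k1/N_k<1$ for mildly modulated modes.
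\end{abstract}

\section{Introduction}

Cardiac, respiratory and many other recordings consist of a few oscillations that are far from sinusoidal. A standard model for such data \cite{Wu} is
\begin{equation}\label{eq:model}
f(t)=\sum_{k=1}^K\alpha_k(t)\,s_k(p_k(t)),\qquad p_k=N_k\phi_k,\qquad 0\le t\le1,
\end{equation}
with amplitudes $\alpha_k$, increasing phases $p_k$, and shape functions $s_k$ of mean zero, normalized here to have period $1$. Given the amplitudes and phases, the shapes can be estimated by spectral analysis \cite{DSA} or by a singular value decomposition \cite{HS}. Algorithms for shapes that vary in time appear in \cite{CW1,CW2}.

The recursive diffeomorphism-based regression (RDBR) of Xu, Yang and Daubechies \cite{XYD} regresses $f/\alpha_k$ on $p_k\bmod1$, subtracts the estimated modes, and repeats. Their main result \cite[Theorem 3.5]{XYD} treats Lipschitz shapes and phases that are \emph{well-differentiated} at a bin width $h\lesssim\epsilon$. It bounds the error after $j$ steps by
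\[
O\big(\epsilon+(M^2(K-1)\beta)^j\big).
\]
Here $M$ bounds the data of the problem, $\beta$ measures how uneven the joint histograms of the phases are, and $M^2(K-1)\beta<1$ is assumed. The later analyses of Gauss--Seidel and multiresolution versions by Yang \cite{MMD} and by Tang and Yang \cite{TY} rest on the same condition.

Well-differentiation also requires each curve $(p_i,p_k)\bmod 1$ to visit all $h^{-2}$ squares of side $h$. Such a curve visits only $O(\max_kN_k/h)$ squares, which forces $\epsilon\gtrsim1/\max_kN_k$. These theorems therefore do not show that the shapes of a given signal are recovered, however finely it is sampled. They also do not cover signals with few periods, for which sublinear convergence was observed in \cite{XYD}.

This paper proves the following for almost all phases of class $C^d$, $2\le d\le\infty$, without assuming well-differentiation. We write $N=\min_kN_k$.
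\begin{enumerate}
\item If $N$ is large and $\max_kN_k\le N^2$, the error of the unmodified RDBR is at most $\rho_N^j\|s\|$ for all $L^2$ shapes, with no term $\epsilon$. Here $\rho_N\to0$, and $\rho_N=N^{-1/d+o(1)}$ for finite $d$ (Theorem \ref{thm:conv}). For $d=2$ the exponent is optimal.
\item With $L$ noisy samples of such a signal, Lipschitz shapes are recovered with mean square error $O(L^{-2/3})$, as in a single regression (Theorem \ref{thm:robust}).
\item For fixed $N_k$, a least squares Gauss--Seidel form of the RDBR converges linearly to the exact shapes if $\sum_k\theta_k<1$. Here $\theta_k\approx1/N_k$ is the largest weight of one period in the $k$th regression (Theorem \ref{thm:few}). The constant $1$ is optimal for every $K$.
\end{enumerate}
Unlike the theorem of \cite{XYD}, these statements do not certify an individual choice of phases. Some exceptions are unavoidable: the pair $Nt$, $N\log(1+t)$ is exceptional for every $N\ge2$, although its frequency ratio is strictly monotone.

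The RDBR is a backfitting algorithm. The classical theory of backfitting \cite{BF,MLN} uses compactness of the conditional expectations between covariates, which fails here because the covariates lie on a curve. What is needed instead is a spectral gap for a family of diffeomorphisms. Gaps of this kind are known for M\"obius maps with algebraic entries \cite{BY,BISG}, and we take from those papers the separate treatment of high and low harmonics. For the high harmonics we adapt the trace method for randomly signed graphs without small bicycles, due to Mohanty, O'Donnell and Paredes \cite{MOP} following Bilu and Linial \cite{BL}. This step leaves finitely many harmonics uncontrolled, so by itself it gives neither a convergence ratio nor identifiability. We obtain the ratio from a matrix concentration argument across scales, and identifiability by showing that a short time interval can be deleted from the data.

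Section \ref{sec:graph} makes ``almost all'' precise and studies the graph that records which times are folded together. Section \ref{sec:rdbr} describes the algorithm and proves the three theorems.\footnote{Constants $c,C$ and implied constants may depend on $K$, the amplitudes, and the fixed data in Definition \ref{def:phase}. They do not depend on the $N_k$, except in Sections \ref{sub:few} and \ref{sub:thr}. All probability spaces are completed.} Section \ref{sec:ex} gives the examples showing sharpness, and Section \ref{sec:concl} lists what remains open.

\section{Random phases and the folding graph}\label{sec:graph}

Throughout, $\T=\R/\mathbb Z$, $K\ge2$, the $N_k$ are positive integers, and the $\alpha_k$ are fixed positive Lipschitz functions on $[0,1]$. Fix $d\in\{2,3,\dots,\infty\}$, and for $q\ge1$ put
\[
a_q=q^{-2}2^{-dq}\quad(d<\infty),\qquad a_q=q^{-q}\quad(d=\infty).
\]
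Then $4^qa_q$ is nonincreasing, and $q^{-q}\le a_q\le4^{-q}$ for large $q$. Fix a smooth $\psi\ge0$ that is positive exactly on $(-1,1)$ and equals $1$ on $[-\frac34,\frac34]$. For a dyadic interval $I\subset[0,1]$ with center $c_I$, let $u_I(t)=(t-c_I)/|I|$, and let $2I$ be the interval where $|u_I|<1$.

\begin{definition}\label{def:phase}
Let $\bar\phi_1,\dots,\bar\phi_K\in C^d[0,1]$ be arbitrary functions with positive derivatives, extended to $\R$ with $\bar\phi_k'$, $1/\bar\phi_k'$ and $\bar\phi_k''$ bounded. Put
\[
\phi_k=\bar\phi_k+\delta\sum_{q\ge1}a_q\sum_{|I|=2^{-q}}(\omega_{k,I}+\omega'_{k,I}u_I)\,\psi(u_I).
\]
The coefficients $\omega_{k,I},\omega'_{k,I}$ are independent with density $(1-|x|)_+$, and those with $|I|=2^{-q}$ have \emph{level} $q$. The number $\delta>0$ is any number so small that always $\phi_k'\ge\bar\phi_k'/2$. A statement holds for \emph{almost all phases} if it holds with probability one for every such $\bar\phi$ and $\delta$.
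\end{definition}

The perturbation tends to zero in $C^d$ with $\delta$, so a statement that holds for almost all phases holds on a dense set. The definition follows the idea of prevalence \cite{HSY}. Random perturbations were used to control near returns of orbits by Kaloshin and Hunt \cite{KH}.

From now on $D\ge2$ is a nonrandom number with $1/D\le p_k'\le D$ and $|p_k''|\le D$ for all values of the coefficients.

\begin{definition}
The \emph{folding graph} $\G$ has as vertices the \emph{times} $t\in[0,1]$ and the \emph{phase points} $(k,x)\in\V=\{1,\dots,K\}\times\T$. We call $k$ the \emph{type} of $(k,x)$. Each time $t$ is joined to the $K$ points $(k,p_k(t)\bmod1)$.
\end{definition}

We use the usual distance on $[0,1]$ and on each circle, and put different pieces at distance $1$. A \emph{walk} always means a nonbacktracking walk. A \emph{bicycle} is a finite connected graph with minimum degree at least $2$ and one more edge than vertices. Every finite graph with more edges than vertices contains a bicycle. An \emph{immersion} is a graph homomorphism that is injective on the neighbors of each vertex \cite{St}. It maps distinct walks from a given vertex to distinct walks.

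Fix a grid of mesh $\eps$, with $O(1/\eps)$ points, in the vertex set of $\G$. An \emph{$(\eps,\eta)$-pattern} is a graph on some grid points whose edges join times to phase points, whose times are at least $\eta$ apart, and in which no time has two neighbors of the same type. It is \emph{realized} if $\dist(p_k(t),x)\le4D\eps$ in $\T$ for every edge $\{t,(k,x)\}$.

\begin{lemma}\label{lem:pattern}
If $2^{1-q}\le\eta$, the expected number of realized $(\eps,\eta)$-patterns with $V$ vertices and $E$ edges is at most
\begin{equation}\label{eq:pattern}
(C/\eps)^V(CV^2D\eps/a_q)^E.
\end{equation}
Almost surely, $\G$ has no bicycle and at most countably many cycles.
\end{lemma}

\begin{proof}
There are at most $(C/\eps)^VV^{2E}$ patterns. Fix one. To an edge $\{t,(k,x)\}$ attach the coefficient $\omega_{k,I}$ of level $q$ with $t\in I$. Since $2I$ contains no other time of the pattern, this coefficient affects only the condition for that edge. Given all other coefficients, the $E$ conditions are thus independent, and each has probability at most $CD\eps/a_q$. This proves \eqref{eq:pattern}.

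A finite subgraph of $\G$ whose times are $2\eta$ apart rounds to a realized $(\eps,\eta)$-pattern for all small $\eps$. As $\eps\to0$, the bound \eqref{eq:pattern} tends to $0$ if $E=V+1$ and stays bounded if $E=V$. By Fatou's lemma, for each $V$ and $\eta$ there are almost surely no such bicycles and finitely many such cycles. Take the union over $V$ and rational $\eta$.
\end{proof}

We need a quantitative version in which the times are not assumed to be separated. The next lemma finds a scale at which they are.

\begin{lemma}\label{lem:chain}
Let $S_0\to S_1\to\dots\to S_{j_*}$ be immersions of finite simple graphs, where $S_0$ contains a bicycle with at most $n$ edges. If $j_*\ge C\log^4n$, then for some $j<j_*$ a bicycle in $S_j$ with at most $n$ edges is mapped injectively to $S_{j+1}$.
\end{lemma}

\begin{proof}
Suppose not, and follow the given bicycle along the chain. The image of a bicycle has minimum degree at least $2$ and a vertex of degree at least $3$, so it has more edges than vertices. If it is not a bicycle, it contains a connected subgraph of minimum degree at least $2$ with two more edges than vertices. That subgraph consists of at most six arcs between branch vertices. After deleting the longest arc we find a bicycle with at most $5/6$ as many edges, and we continue with it. This happens $O(\log n)$ times. It remains to show that a run of surjective, noninjective immersions between bicycles has length $O(\log^3n)$.

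Mark a cycle $\Gamma$ in the current bicycle. The \emph{handle} is the shortest walk of positive length from $\Gamma$ to $\Gamma$ that uses no edge of $\Gamma$. Either the handle repeats no edge, or the bicycle is a dumbbell and the handle is $\sigma\Gamma'\sigma^{-1}$, where $\sigma$ is the bridge and $\Gamma'$ is the second cycle. Record the lengths of $\Gamma$, of the handle, and of $\Gamma'$, the last being $1$ if there is no $\Gamma'$. Consider one step of the run.

If the map is not injective on $\Gamma$, the image of $\Gamma$ contains a cycle of at most half its length, and we mark that cycle. Otherwise we mark the image of $\Gamma$. By local injectivity, the image of the handle then starts and ends with edges outside the marked cycle. If it meets that cycle in between, the new handle is at most half as long as the old one.

In the remaining case the image of the handle is either a new handle without repeated edges, or has the form $\sigma(\Gamma')^i\sigma^{-1}$ in a new dumbbell. In the first case the two bicycles have equally many edges, so the map is injective, which was excluded. In the second case the old handle starts and ends at the same vertex. Local injectivity shows that the old bicycle is a dumbbell with a bridge of length $|\sigma|$ and a second cycle of length $i|\Gamma'|$. Noninjectivity forces $i\ge2$.

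At every step, therefore, one of the three lengths is at least halved and the preceding ones do not increase. All three lie in $[1,2n]$, so the run has length $O(\log^3n)$.
\end{proof}

\begin{lemma}\label{lem:returns}
Let $q$ be large, $\log D\le\log^2q$, and $m=\lceil\log^3q\rceil$. With probability at least $1-2^{-q^{1/3}}$, the following holds for all $v\in\V$ and $t\in\R$. Among the walks of length at most $2m$ from $v$, at most $8m^2$ end at a time within $6\cdot2^{-q}$ of $t$, and at most $8m^2$ end at a time within $6\cdot2^{-q}$ of one of their own earlier times.
\end{lemma}

\begin{proof}
Suppose there are $8m^2+1$ walks of one of the two kinds. Their union $S$ is connected and has at most $n=20m^3$ vertices and at most $n$ edges. Let $j_*=\lceil C\log^4n\rceil$, and put
\[
u_j=q/(2n^{2j}),\qquad \eps_j=2^{-u_j},\qquad 0\le j\le j_*.
\]
Since $n^{2j_*}=q^{o(1)}$, we have $u_j\ge\sqrt q$, and hence $D^{n^2}\le\eps_j^{-1/2}$. So there is $r_j\in[\eps_j,\eps_j^{1/2}]$ such that no distance between vertices of $S$ lies in $(r_j,Dr_j]$. Being within $r_j$ is then an equivalence relation on $S$. Let $S_j$ be the simple graph of its classes.

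Consider two edges $\{t,(k,p_k(t))\}$ and $\{t',(k,p_k(t'))\}$ of $S$. If their times are equivalent, their phase points are within $Dr_j$ and so are equivalent too. If their phase points are equivalent, then either $|t-t'|\le Dr_j$ and the times are equivalent, or $|t-t'|\ge1/(2D)$. Hence no class of times has two neighbors of the same type, and the maps $S\to S_0\to\dots\to S_{j_*}$ are immersions.

The graph $S_0$ contains a bicycle. Indeed, in a connected graph with at most one cycle there are at most two walks with given ends and given length. Walks of the first kind all have the same end in $S_0$. A walk of the second kind would cover the cycle and the path leading to it, and would end at one of these at most $2m$ vertices. Either way there would be at most $8m^2$ walks.

By Lemma \ref{lem:chain}, some $S_j$ contains a bicycle with at most $n$ edges whose classes are more than $r_{j+1}$ apart. Round a representative of each class to the grid of mesh $\eps_j^{1/2}$. This gives a realized $(\eps_j^{1/2},\eps_{j+1}/2)$-pattern with $E=V+1\le n$. By \eqref{eq:pattern} at level $\lceil u_{j+1}\rceil+2$, such a pattern exists with probability at most
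\[
n\,\eps_j^{1/2}q^{3nu_{j+1}}=n\,2^{-n^2u_{j+1}/2}q^{3nu_{j+1}}\le2^{-\sqrt q}.
\]
Summing over $j<j_*$ completes the proof.
\end{proof}

\section{Recursive diffeomorphism-based regression (RDBR)}\label{sec:rdbr}

\subsection{Algorithm description}

Let $\HH=L^2(\V)$ be the real Hilbert space of tuples $s=(s_1,\dots,s_K)$, and let $\HH_0$ consist of the tuples whose components have mean zero. Model \eqref{eq:model} reads
\[
f=As,\qquad As=\sum_k\alpha_k\,s_k\circ p_k,\qquad s\in\HH_0.
\]
Let $Q_q$ average a function on each circle over the dyadic bins of length $2^{-q^2}$, and let $\Pi_q=Q_{q+1}-Q_q$. Thus $1-Q_0$ removes means.

For $t$ uniform on $[0,1]$, the density of $p_k(t)\bmod1$ is $\nu_k(x)=\sum_{p_k(t)\equiv x}1/p_k'(t)$. Here and below such sums run over $t\in(0,1)$. For large $N$ we have $c\le\nu_k\le C$, and
\begin{equation}\label{eq:trivial}
\int_I|u(p_k(t))|^2\,dt\le C|I|\,\|u\|^2\qquad\text{for intervals $I$ with }|I|\ge1/N.
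\end{equation}

As in the convergence analysis of \cite{XYD}, we first let every regression be solved exactly. The RDBR starts from $\tilde s^{(0)}=0$ and repeats, for all $k$ at once,
\[
r^{(j)}=f-A\tilde s^{(j)},\qquad
\tilde s_k^{(j+1)}=\tilde s_k^{(j)}+(1-Q_0)\,\E\big[r^{(j)}/\alpha_k\ \big|\ p_k\bmod1\big].
\]
The error $e^{(j)}=s-\tilde s^{(j)}\in\HH_0$ satisfies
\begin{equation}\label{eq:error}
e_k^{(j+1)}=-(1-Q_0)\,\nu_k^{-1}\sum_{i\ne k}T_{ki}e_i^{(j)},\qquad
T_{ki}u(x)=\sum_{p_k(t)\equiv x}\frac{\alpha_i(t)}{\alpha_k(t)}\,\frac{u(p_i(t))}{p_k'(t)}.
\end{equation}

In the \emph{least squares Gauss--Seidel form}, one iteration runs through $k=1,\dots,K$. For each $k$ it adds to $\tilde s_k$ the mean zero function $u$ that minimizes $\|r-\alpha_k\,u\circ p_k\|$, and updates the residual $r$ immediately. This is the ordering of \cite{MMD}, with the $k$th regression weighted by $\alpha_k^2$ and constrained to have mean zero.

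\subsection{Convergence analysis}

We estimate $T_{ki}$ first on high harmonics and then on the remaining ones. The second estimate uses the matrix Bernstein inequality.

\begin{theorem}[{\cite[Theorem 1.6]{Tropp}}]\label{thm:bern}
Let $Z_i$ be finitely many independent centered $n\times n$ random matrices with $\|Z_i\|\le B$. Suppose that $\|\sum\E Z_iZ_i^*\|$ and $\|\sum\E Z_i^*Z_i\|$ are at most $\varsigma^2$. Then for $x>0$,
\[
\Pr\Big(\Big\|\sum Z_i\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{\varsigma^2+Bx/3}\Big).
\]
\end{theorem}

For a symmetric $K\times K$ matrix function $b$ supported in $(0,1)$, define a self-adjoint operator $H$ on $\HH$ by
\[
(Hs)(k,x)=\sum_{p_k(t)\equiv x}\ \sum_i\frac{b_{ki}(t)}{p_k'(t)}\,s_i(p_i(t)).
\]
The walks from $v\in\V$ form a tree with root $o$, the universal cover of $\G$ at $v$. On $\ell^2$ of its phase vertices define a symmetric operator $\widehat H_v$ by
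\[
\langle\widehat H_v\xi,\xi\rangle=\sum_t\sum_{k,i}\frac{b_{ki}(t)}{\sqrt{p_k'(t)p_i'(t)}}\,\xi_{t,k}\,\xi_{t,i}.
\]
Here $t$ runs over the time vertices of the tree, and $\xi_{t,k}$ is the value of $\xi$ at the neighbor of $t$ of type $k$.

Let $\gamma$ be a walk from a phase point $\gamma_-$ to a phase point $\gamma_+$, with times $t_1,\dots,t_n$ and types $k_0,\dots,k_n$. If $\gamma_-=(k_0,x)$ with $0\le x<1$, there are integers $z_j$ with
\begin{equation}\label{eq:code}
p_{k_0}(t_1)=x+z_1,\qquad p_{k_j}(t_{j+1})=p_{k_j}(t_j)+z_{j+1}.
\end{equation}
The types and these integers form the \emph{code} of $\gamma$. For a fixed code, the derivative of $\gamma_+$ with respect to $x$ is $J(\gamma)=\prod_jp_{k_j}'(t_j)/p_{k_{j-1}}'(t_j)$. Hence, for $\Phi\ge0$,
\begin{equation}\label{eq:reverse}
\int_\V\sum_{\gamma_-=v}\Phi(\gamma)J(\gamma)\,dv=\int_\V\sum_{\gamma_+=u}\Phi(\gamma)\,du.
\end{equation}
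The lift $s\mapsto(J(\gamma)^{1/2}s(\gamma_+))_\gamma$ intertwines $H$ with the matrix $\widehat H_v$, so
\begin{equation}\label{eq:power}
((H-\lambda)^ms)(v)=\sum_{\gamma_-=v}c(\gamma)J(\gamma)^{1/2}s(\gamma_+),\qquad c(\gamma)=(\widehat H_v-\lambda)^m(o,\gamma).
\end{equation}

\begin{lemma}\label{lem:high}
Let $q$ be large, $\log D\le\log^2q$, and $m=\lceil\log^3q\rceil$. Fix $b$ supported in $[1/D,1-1/D]$, with entries that are $D$-Lipschitz and bounded by $D$. Fix $|\lambda|\le D$ and $1/D\le\rho\le D$. With probability at least $1-2^{1-q^{1/3}}$, the following implication holds. If $\sup_v\|\widehat H_v-\lambda\|\le\rho$ for every value of the level $q$ coefficients, then
\[
\|(H-\lambda)^m\Pi_q\|\le q^5\rho^m.
\]
\end{lemma}

\begin{proof}
Condition on the levels other than $q$. We may assume that the hypothesis holds. At a cost of $2^{-q^{1/3}}$ in probability, we may also assume that the conclusion of Lemma \ref{lem:returns} holds for at least one value of the level $q$ coefficients. Write $\Delta$ for any quantity of the form $D^{O(m)}$, so that $\Delta=2^{o(q)}$.

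\emph{Step 1: reference walks.} Identify a walk with its starting point and its code. Its times are then defined by \eqref{eq:code} for all values of the level $q$ coefficients. The values obtained when these coefficients vanish are called \emph{reference} values and are marked by $^\circ$.

The level $q$ coefficients change $p_k$ by $O(D4^{-q})$ and $p_k'$ by $O(D2^{-q})$. So they move the times of a walk with at most $m$ times by at most $\Delta4^{-q}$. The number $c(\gamma)$ is a sum of at most $\Delta$ products of $m$ factors. Each factor is $-\lambda$ or a weight $b_{ki}/\sqrt{p_k'p_i'}$ at a coded time, with $b$ extended by zero. Hence $cJ^{1/2}$ changes by at most $\Delta2^{-q}$.

We sum only over walks with at most $m$ times and all reference times in $[0,1]$. They have at most $\Delta$ codes. They include every walk with $c(\gamma)\ne0$, since all times of such a walk lie in $\supp b$.

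\emph{Step 2: centering.} Let $\kappa(u,y)$ be the symmetric kernel of $\Pi_q$. As a function of $u$, it is supported in a bin of length $2^{-q^2}$, has integral $0$, has $L^1$ norm at most $2$, and is bounded by $2^{(q+1)^2}$.

Call a time $t_j$ of $\gamma$ \emph{isolated} if $t_j^\circ$ is more than $4\cdot2^{-q}$ from all other reference times of $\gamma$. Attach to it the coefficient $\omega=\omega_{k_j,I}$ of level $q$ with $t_j^\circ\in I$. The other times stay outside $2I$, and $k_j\neq k_{j-1}$. So $\omega$ enters \eqref{eq:code} and $\gamma_+$ only by translating $p_{k_j}(t_j)$ by $N_{k_j}\delta a_q\omega$. As a function of $\omega$, the end $\gamma_+$ has derivative between $a_q/\Delta$ and $\Delta a_q$, and second derivative bounded by $\Delta a_q^2$. Its conditional density is therefore $\Delta a_q^{-2}$-Lipschitz. Writing $\E_\omega$ for the average over $\omega$ alone, we get
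\[
|\E_\omega\kappa(\gamma_+,y)|\le\Delta a_q^{-2}2^{-q^2}\le2^{-q}.
\]
Define
\[
Z_\gamma(y)=c^\circ(\gamma)J^\circ(\gamma)^{1/2}\prod_\omega(1-\E_\omega)\,\kappa(\gamma_+,y),
\]
where the product runs over the coefficients attached to isolated times. Then $\E_\omega Z_\gamma=0$ for each of these. Moreover, $Z_\gamma$ depends on a coefficient $\omega_{k,I}$ of level $q$ only if $2I$ comes within $2^{-q}$ of a reference time of $\gamma$. Expanding the product gives
\begin{equation}\label{eq:center}
|Z_\gamma(y)-c(\gamma)J(\gamma)^{1/2}\kappa(\gamma_+,y)|\le\mathcal E(\gamma,y):=2^{-q/2}(1+|\kappa(\gamma_+,y)|).
\end{equation}
For $X\ge0$ put
\[
\|X\|_{\rm row}=\sup_v\sum_{\gamma_-=v}\int X(\gamma,y)\,dy,\qquad
\|X\|_{\rm col}=\sup_y\int\sum_{\gamma_-=v}X(\gamma,y)\,dv.
\]
By \eqref{eq:reverse} and $J\ge1/\Delta$, both norms of $\mathcal E$ are at most $\Delta2^{-q/2}\le\rho^m$. Let $Z$ be the operator with kernel $\sum_{\gamma_-=v}Z_\gamma(y)$. Schur's test and \eqref{eq:power} give $\|Z-(H-\lambda)^m\Pi_q\|\le\rho^m$.

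\emph{Step 3: walks whose times are all repeated.} This step holds for every value of the level $q$ coefficients. Split a walk as $\gamma=\gamma'\gamma''$ at a phase vertex $u$ of the tree. Let $G=(\widehat H_v-\lambda)/\rho$, and let $P$ delete the coordinate $u$. Since $u$ separates $o$ from $\gamma$, decomposing at the first visit to $u$ gives
\[
G^m(o,\gamma)=\sum_{j=0}^m(PG)^j(o,u)\,G^{m-j}(u,\gamma).
\]
Thus $|c(\gamma)|\le\rho^mg_-(\gamma')g_+(\gamma'')$, where
\[
g_-(\gamma')^2=\sum_{j=0}^m(PG)^j(o,u)^2,\qquad g_+(\gamma'')^2=\sum_{j=0}^mG^j(u,\gamma)^2.
\]
These numbers depend only on $\gamma'$ and on $\gamma''$, respectively. Since $\|G\|\le1$, the sum of $g_-^2$ over walks with a given end is at most $m+1$. So is the sum of $g_+^2$ over walks with a given start.

Let $F\subset\R$ have at most $2q^3m$ points. Call a walk \emph{$F$-returning} if it has no times, or if its last time is within $5\cdot2^{-q}$ of $F$ or of one of its earlier times. By Step 1 and Lemma \ref{lem:returns}, at most $1+8Km^2(|F|+1)$ such walks start at a given point and have at most $m$ times, all in $\supp b$. If all times of $\gamma$ lie in $\supp b$, set
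\begin{align*}
X_F(\gamma,y)&=\mathcal E(\gamma,y)+\rho^m|\kappa(\gamma_+,y)|\sum_{\gamma'\text{ is $F$-returning}}g_+(\gamma'')^2,\\
Y_F(\gamma,y)&=\mathcal E(\gamma,y)+\rho^mJ(\gamma)|\kappa(\gamma_+,y)|\sum_{\gamma''\text{ reversed is $F$-returning}}g_-(\gamma')^2,
\end{align*}
where the sums run over splittings of $\gamma$. Otherwise set $X_F=Y_F=\mathcal E$. The bounds above and \eqref{eq:reverse} give
\begin{equation}\label{eq:rowcol}
\|X_F\|_{\rm row},\ \|Y_F\|_{\rm col}\le\Theta:=q^4\rho^m,\qquad \sum_{\gamma_-=v}X_F(\gamma,y)\le2^{2q^2}.
\end{equation}

Suppose every time of $\gamma$ is within $5\cdot2^{-q}$ of $F\cup F'$ or of another time of $\gamma$. Split $\gamma$ after its longest $F$-returning initial part. The next time, if there is one, must be close to $F'$ or to a later time. So the reversed remainder is $F'$-returning. By \eqref{eq:center} and the Cauchy--Schwarz inequality,
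\begin{equation}\label{eq:factor}
|Z_\gamma(y)|\le\big(X_F(\gamma,y)\,Y_{F'}(\gamma,y)\big)^{1/2}.
\end{equation}

\emph{Step 4: the trace.} With $\ell=q^3$ and $y_\ell=y_0$,
\[
\tr(Z^*Z)^\ell=\int\sum\prod_{i=1}^\ell Z_{\gamma_{2i-1}}(y_{i-1})Z_{\gamma_{2i}}(y_i)\,dv_i\,dy_i,
\]
where $\gamma_{2i-1}$ and $\gamma_{2i}$ start at $v_i$. List the reference times of all $2\ell$ walks, with repetitions. If one of them is more than $4\cdot2^{-q}$ from all the others, its coefficient occurs in only one factor, and the term has mean zero.

For each remaining term, let $F_j^-$ and $F_j^+$ be the sets of times of the walks before and after $\gamma_j$. Apply \eqref{eq:factor} to $\gamma_j$, with $(F,F')=(F_j^-,F_j^+)$ for even $j$ and $(F,F')=(F_j^+,F_j^-)$ for odd $j$. By the Cauchy--Schwarz inequality, these terms contribute at most the geometric mean of
\[
\int\sum\prod_{i=1}^\ell Y_{F_{2i-1}^-}(\gamma_{2i-1},y_{i-1})\,X_{F_{2i}^-}(\gamma_{2i},y_i)\,dv_i\,dy_i
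\]
and the same expression with the order of the walks reversed.

In the displayed expression the $j$th factor involves no later walk. Sum over $\gamma_{2\ell}$ using the last bound in \eqref{eq:rowcol}. Then remove the other factors from right to left, using the column and row bounds alternately. The reversed expression is treated symmetrically. We obtain
\[
\E\tr(Z^*Z)^\ell\le K2^{2q^2}\Theta^{2\ell-1}.
\]
Since $\Theta\ge2^{-q}$, Markov's inequality gives $\|Z\|\le2\Theta$ with probability at least $1-2^{-q}$. Together with Step 2 this proves the lemma.
\end{proof}

We use Lemma \ref{lem:high} through the following consequence of its conclusion. If $P$ is the spectral projection of $H$ onto $\{|x-\lambda|\ge\rho'\}$ with $\rho'>\rho$, then
\begin{equation}\label{eq:proj}
\|P\Pi_q\|\le q^5(\rho/\rho')^{\log^3q},
\end{equation}
and the right side is summable in $q$.

Let $q_N$ be the largest $q$ with $Na_q\ge1$, and put $\tau_N=2^{-q_N}$. For large $N$ we have $\tau_N\ge N^{-1/2}$, and
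\[
\tau_N=N^{-1/d+o(1)}\quad(d<\infty),\qquad\tau_N=2^{-(1+o(1))\log N/\log\log N}\quad(d=\infty).
\]
For the rest of this subsection assume $\max_kN_k\le N^2$. Take $D=CN^2$ and $q_0=\lceil\exp\sqrt{\log D}\,\rceil$, so that Lemma \ref{lem:high} applies to all $q\ge q_0$. Note that $\log q_0=o(q_N)$, and that $q_0$ grows faster than any power of $\log N$.

\begin{lemma}\label{lem:low}
Let $\Pi=Q_{q_0}-Q_0$ and $i\ne k$, and fix an integer $R\ge1$. For large $N$,
\[
\Pr\big(\|\Pi T_{ki}\Pi\|>\tau_N^{1-2/R}\big)\le e^{-q_0}.
\]
\end{lemma}

\begin{proof}
For a dyadic interval $I$ of length $2^{-q}$, $q\le q_N$, let $T_I$ be $\Pi T_{ki}\Pi$ with the sum in \eqref{eq:error} restricted to $t\in I$. By \eqref{eq:trivial}, $\|T_I\|\le C2^{-q}$. Write $\E_q$ for the average over level $q\ge1$. We claim that
\begin{equation}\label{eq:variance}
\|\E_qT_I^*T_I\|,\ \|\E_qT_IT_I^*\|\le C\tau_N^2.
\end{equation}

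Let $u$ have mean zero, and fix $x$ and $p_k$. There are at most $CN_k2^{-q}$ times $t\in I$ with $p_k(t)\equiv x$. They are at least $c/N_k$ apart, and their weights $w_t$ in \eqref{eq:error} are $O(1/N_k)$. On $I$, the coefficients $\omega=\omega_{i,I}$ and $\omega'=\omega'_{i,I}$ add $N_i\delta a_q(\omega+\omega'u_I)$ to $p_i$. Since $Na_q\ge1$, the variable $N_i\delta a_q\omega\bmod1$ has bounded density. We may therefore replace it by a uniform variable, at the cost of a constant, and apply Parseval's identity. Next we average over $\omega'$, using $|\E e^{2\pi\mathrm i\xi\omega'}|\le\min(1,\xi^{-2})$ and $\hat u(0)=0$. This gives
\begin{align*}
\E_{\omega,\omega'}\Big|\sum_tw_tu(p_i(t))\Big|^2
&\le\frac{C\|u\|^2}{N_k^2}\sum_{t,t'}\min\big(1,(N_ia_q2^q|t-t'|)^{-2}\big)\\
&\le C\|u\|^22^{-q}\Big(\frac1{N_k}+\frac1{N_ia_q2^q}\Big)\le\frac{C\|u\|^2}{N4^qa_q}.
\end{align*}
Since $N4^qa_q\ge N4^{q_N}a_{q_N}\ge\tau_N^{-2}$, integration in $x$ proves the first bound in \eqref{eq:variance}. Exchanging the roles of $p_i$ and $p_k$ proves the second.

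Choose levels $0=l_0<\dots<l_R=q_N$ with gaps at most $q_N/R+1$. An interval of level $l_{j-1}$ then contains at most $n=2\tau_N^{-1/R}$ intervals of level $l_j$. Define
\[
\mu_R=C\tau_N,\qquad\mu_{j-1}=Cq_0^2(n\tau_N+\mu_j).
\]
Fix an interval $I'$ of level $l_{j-1}$, and condition on the levels other than $l_j$. For its subintervals $I$ of level $l_j$, put $X_I=T_I\mathbf 1\{\|T_I\|\le\mu_j\}$. The matrix $X_I$ depends only on the coefficients of $I$ and of its two neighbors, so the $X_I$ split into three families, each consisting of independent matrices. They satisfy \eqref{eq:variance}, and hence $\|\E_{l_j}X_I\|\le C\tau_N$ by Jensen's inequality.

Apply Theorem \ref{thm:bern} to each centered family, in dimension at most $2^{q_0^2}$, with $B=2\mu_j$, $\varsigma=C\sqrt n\,\tau_N$ and $x=4q_0^2(B+\varsigma)$. This gives $\|\sum_{I\subset I'}X_I\|\le\mu_{j-1}$, except with probability $6e^{-q_0^2}$. There are at most $2N$ intervals $I'$, so all these bounds hold with probability at least $1-e^{-q_0}$.

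When they do, downward induction on $j$ shows that no truncation takes place. Therefore
\[
\|\Pi T_{ki}\Pi\|\le\mu_0\le(Cq_0^2)^Rn\tau_N\le\tau_N^{1-2/R}.\qedhere
\]
\end{proof}

\begin{theorem}[Convergence of the RDBR]\label{thm:conv}
For almost all phases and every $\eps>0$ there is $N_0$ with the following property. If $N=\min_kN_k\ge N_0$ and $\max_kN_k\le N^2$, then for all $s\in\HH_0$ and all $j\ge0$,
\[
\|s-\tilde s^{(j)}\|\le\tau_N^{(1-\eps)j}\|s\|,\qquad\|r^{(j)}\|\le C\tau_N^{(1-\eps)j}\|s\|.
\]
\end{theorem}

\begin{proof}
Fix $i\ne k$. Multiply $\alpha_i/\alpha_k$ by a piecewise linear cutoff that vanishes within $1/N$ of $\{0,1\}$ and equals $1$ at distance at least $2/N$. By \eqref{eq:trivial}, this changes $T_{ki}$ by $O(1/N)$. Let $b_{ki}=b_{ik}$ be the resulting function, and let the other entries of $b$ vanish. The nonzero blocks of $H$ are then the modified $T_{ki}$ and its adjoint, and $\|H\|\le C$.

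The matrix $\widehat H_v$ is the weighted adjacency matrix of a forest. Its weights are $O((N_iN_k)^{-1/2})$, and its vertices of types $i$ and $k$ have degrees $O(N_i)$ and $O(N_k)$. Write $\widehat H_v=U+U^*$, where $U$ maps each vertex to its children. The columns of $U$ are orthogonal and have squared norms $O(1/N)$. So $\|\widehat H_v\|\le\rho:=CN^{-1/2}$ for all values of the coefficients.

Apply Lemma \ref{lem:high} with $\lambda=0$ for all $q\ge q_0$, and use \eqref{eq:proj} with $\rho'=2\rho$. This gives
\[
\|H(1-Q_{q_0})\|\le2\rho+C\sum_{q\ge q_0}q^52^{-\log^3q}\le CN^{-1/2}.
\]
Hence both $T_{ki}(1-Q_{q_0})$ and $(1-Q_{q_0})T_{ki}$ have norm $O(N^{-1/2})$. If $u$ has mean zero, its primitive is bounded by $\|u\|$, and integration by parts gives
\[
\|Q_0T_{ki}u\|=\Big|\int_0^1\frac{\alpha_i}{\alpha_k}\,u(p_i)\,dt\Big|\le C\|u\|/N.
\]
Combining these bounds with Lemma \ref{lem:low}, we obtain
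\begin{equation}\label{eq:small}
\|T_{ki}(1-Q_0)\|\le C\tau_N^{1-2/R}.
\end{equation}

The probability that \eqref{eq:small} fails is at most $e^{-q_0}+\sum_{q\ge q_0}2^{1-q^{1/3}}$, which decays faster than any power of $N$. For each $N$ there are at most $N^{2K}$ tuples $(N_k)$. By the Borel--Cantelli lemma, almost surely, for every $R$, \eqref{eq:small} holds for all $i\neq k$ and all tuples with large $N$. Take $R>2/\eps$ and use \eqref{eq:error}. The bound on $r^{(j)}=Ae^{(j)}$ follows from \eqref{eq:trivial}.
\end{proof}

Estimate \eqref{eq:small} holds on all of $L^2$, so it survives binning at any width. Suppose we observe $f(t_\ell)+n_\ell$ at $L$ independent uniform times. The $n_\ell$ are independent of each other and of the times, have mean zero, and have variance at most $\sigma^2$. Replace each conditional expectation in the RDBR by the partition-based estimate, that is, by sample means over $1/h$ bins of width $h$.

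\begin{theorem}[Robustness of the RDBR]\label{thm:robust}
For almost all phases there is $N_0$ with the following property. Let $N\ge N_0$ and $\max_kN_k\le N^2$, and let the shapes be $C_0$-Lipschitz. For every $h$ and $L$, with probability at least $1-Ch^{-1}e^{-cLh}$ over the sample times,
\[
\E\|s-\tilde s^{(j)}\|^2\le C\Big(4^{-j}\|s\|^2+C_0^2h^2+\frac{\sigma^2}{Lh}\Big)\qquad\text{for all }j,
\]
where $\E$ is the average over the noise.
\end{theorem}

\begin{proof}
Let $\iota(x)$ be $h^{-1}$ times the indicator of the bin containing $x$. On step functions, the sampled version of $T_{ki}$ is
\[
\widetilde T_{ki}=\frac1L\sum_\ell\frac{\alpha_i(t_\ell)}{\alpha_k(t_\ell)}\,\iota(p_k(t_\ell))\otimes\iota(p_i(t_\ell)).
\]
In particular, $\widetilde T_{kk}$ is multiplication by the histogram $\tilde\nu_k$. The mean of $\widetilde T_{ki}$ is the compression of $T_{ki}$ to step functions, and Theorem \ref{thm:bern} applies with $B,\varsigma^2\le C/(Lh)$. So, with the stated probability, every $\widetilde T_{ki}$ is within a prescribed small constant of its mean.

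On this event $\tilde\nu_k\ge c$. By \eqref{eq:small}, the sampled version $\mathcal M$ of the map \eqref{eq:error} has norm at most $1/2$ on step functions in $\HH_0$. Let $\bar s$ consist of the bin averages of $s$. Then
\[
\bar s-\tilde s^{(j+1)}=\mathcal M(\bar s-\tilde s^{(j)})-w,
\]
where $w$ is the result of one regression step applied to the data $A(s-\bar s)(t_\ell)+n_\ell$. Every bin holds at least $cLh$ samples, and $|s-\bar s|\le C_0h$. Hence $\E\|w\|^2\le C(C_0^2h^2+\sigma^2/(Lh))$. Summing the geometric series finishes the proof.
\end{proof}

With $h\asymp L^{-1/3}$ and $j\ge\log L$, the mean square error is $O(L^{-2/3})$, while the frequencies stay fixed.

\subsection{Signals with few periods}\label{sub:few}

Now fix the $N_k$. Put
\[
W_k(x)=\sum_{p_k(t)\equiv x}\frac{\alpha_k(t)^2}{p_k'(t)},\qquad
\theta_k=\sup_{0\le t\le1}\frac{\alpha_k(t)^2/p_k'(t)}{W_k(p_k(t))}.
\]
If a mode has constant amplitude and frequency and completes more than $n$ periods, with $n$ an integer, then $\theta_k\le1/n$. In this subsection we work on the event $\sum_k\theta_k<1$, and constants may depend on the phases.

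A \emph{cutoff} is a continuous piecewise linear function with rational data, values in $[0,1]$, and compact support in $(0,1)$. For a cutoff $\chi$, write $H^\chi=A^*\chi A$ and $\widehat H_v^\chi$ for the operators defined by $b_{ki}=\chi\alpha_k\alpha_i$. Call $\chi$ \emph{good} if $\widehat H_v^\chi\ge c>0$ for all $v$ and for all phases in a $C^1$ neighborhood of the given ones.

For a good cutoff there are rationals $\rho<\rho'<\lambda$ with $\|\widehat H_v^\chi-\lambda\|\le\rho$ in such a neighborhood. There are countably many triples $(\chi,\lambda,\rho)$. So Lemma \ref{lem:high}, the Borel--Cantelli lemma and \eqref{eq:proj} show that almost surely each corresponding projection $P$ is compact, and thus of finite rank. Hence, almost surely,
\begin{equation}\label{eq:good}
\chi\text{ is good}\quad\Longrightarrow\quad H^\chi\ge c'>0\text{ on a closed subspace of finite codimension.}
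\end{equation}

\begin{lemma}\label{lem:tree}
There is a good cutoff. Moreover, there is an integer $n$ with the following property. Let $\mathcal C$ be the set of times at which some walk of positive length at most $4n$ both starts and ends. Then for every $t_0\in(0,1)\setminus\mathcal C$ there is a good cutoff that vanishes near $t_0$.
\end{lemma}

\begin{proof}
Choose $\vartheta_k>\theta_k$ with $\vartheta=\sum_k\vartheta_k<1$. Let $W_k^\chi$ be $W_k$ with an extra factor $\chi(t)$ in the sum. As $\chi\uparrow\mathbf 1_{(0,1)}$, these continuous functions increase to $W_k$. By compactness, some cutoff $\chi$ satisfies
\[
\alpha_k^2/p_k'<\vartheta_k\,W_k^\chi\circ p_k\quad\text{on }[0,1],\qquad k=1,\dots,K.
\]
This persists for $C^1$-close phases. Since $\theta_k<1$, the image of $p_k$ covers $\T$, so $W_k^\chi\ge c$.

Take a finitely supported $\xi$ on a universal cover. Put $\zeta_u=W_k^\chi(x)\xi_u^2$ at a vertex $u$ lying over $(k,x)$, and put
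\[
y_{t,k}=\big(\chi(t)\alpha_k(t)^2/p_k'(t)\big)^{1/2}\xi_{t,k},\qquad R_t=\sum_ky_{t,k}.
\]
Then $\langle\widehat H_v^\chi\xi,\xi\rangle=\sum_tR_t^2$. At a vertex $u$ of type $k$, the numbers $y_{t,k}^2$ sum to $\zeta_u$, and each is at most $\vartheta_k\zeta_u$.

Root the tree at an arbitrary time vertex $t^*$. For $t\ne t^*$ let $k(t)$ be the type of its parent. The children of a phase vertex $u$ of type $k$ carry at least $(1-\vartheta_k)\zeta_u$, so
\[
S^2:=\sum_u\zeta_u\le\sum_{t\ne t^*}\frac{y_{t,k(t)}^2}{1-\vartheta_{k(t)}}.
\]
With $k=k(t)$, the Cauchy--Schwarz inequality and $\vartheta-\vartheta_k\le\vartheta(1-\vartheta_k)$ give
\[
|y_{t,k}|\le|R_t|+\Big(\vartheta(1-\vartheta_k)\sum_{u\text{ child of }t}\zeta_u\Big)^{1/2}.
\]
Hence $S\le(1-\vartheta)^{-1/2}(\sum_{t\ne t^*}R_t^2)^{1/2}+\sqrt\vartheta\,S$, and therefore
\begin{equation}\label{eq:tree}
\sum_{t\ne t^*}R_t^2\ge c_1\|\xi\|^2\qquad\text{for every }t^*.
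\end{equation}
In particular $\chi$ is good.

For the second statement, let $C_1$ bound the norm of the off-diagonal part of $\widehat H_v^{\chi'}$ for all cutoffs $\chi'$ and all nearby phases. Take $n\ge2C_1/c_1$. If $t_0\notin\mathcal C$, compactness gives an interval $I$ around $t_0$ such that no walk of positive length at most $4n$ joins $I$ to $I$, for the given phases or for close ones. Let $\chi'$ be a cutoff that equals $\chi$ outside $I$ and vanishes near $t_0$.

Define the depth of a time vertex as the number of times on its path from $o$. Deleting the time vertices of depth $j\bmod n$ divides the phase vertices into blocks. The time vertices adjacent to one block are at graph distance at most $4n$ from each other, so at most one of them lies over $I$. By \eqref{eq:tree}, the block diagonal part of $\widehat H_v^{\chi'}$ is at least $c_1$. Each off-diagonal entry is dropped for exactly one residue $j$. Averaging over $j$ gives $\widehat H_v^{\chi'}\ge c_1-C_1/n\ge c_1/2$.
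\end{proof}

\begin{lemma}\label{lem:kernel}
Almost surely on the event $\sum_k\theta_k<1$, the operator $A$ is injective on $\HH_0$.
\end{lemma}

\begin{proof}
For an interval $I$, let $\NN(I)$ be the space of $s\in\HH$ with $As=0$ almost everywhere outside $I$. We first show that almost surely, for every $k$ and every dyadic $I$ with $2I\subset(0,1)$,
\begin{equation}\label{eq:local}
\NN(2I)=\ker A\quad\Longrightarrow\quad s_k\circ p_k\text{ is a.e.\ constant on }2I\text{ for all }s\in\ker A.
\end{equation}
Fix all coefficients except $\omega=\omega_{k,I}$. Then $p_k=p+\omega\varphi$, where $\varphi$ is positive on $2I$ and zero elsewhere. In particular $\NN(2I)$ does not depend on $\omega$. Let $\Omega$ be the set of $\omega$ with $\NN(2I)=\ker A$. We may assume that $\Omega$ has positive measure.

For $s\in\NN(2I)$ and $\omega\in\Omega$ we have $s_k(p+\omega\varphi)=F$ a.e., where $F=-\sum_{i\ne k}(\alpha_i/\alpha_k)\,s_i\circ p_i$ does not depend on $\omega$. By Fubini's theorem, for almost every $t\in2I$, the function $s_k$ equals $F(t)$ a.e.\ on the set $p(t)+\varphi(t)\Omega$. These sets have positive measure, and their indicators depend continuously on $t$ in $L^1$. So the sets for nearby $t$ overlap in positive measure. Hence $F$ is a.e.\ constant on $2I$, which proves \eqref{eq:local}.

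Now let $t_0\in(0,1)\setminus\mathcal C$. By Lemma \ref{lem:tree} and \eqref{eq:good}, $\NN(I)$ is finite-dimensional for small neighborhoods $I$ of $t_0$. These spaces decrease to $\ker A$ as $I$ shrinks, so they eventually equal $\ker A$. Thus \eqref{eq:local} applies near $t_0$.

Take $s\in\ker A$, and let $\Sigma_k$ be the set of $t\in(0,1)$ such that $s_k$ is not a.e.\ constant near $p_k(t)$. We have shown that $\Sigma_k\subset\mathcal C$. Every point of $\mathcal C$ is within graph distance $4n$ of a cycle. By Lemma \ref{lem:pattern}, $\mathcal C$ is therefore countable and meets each component of $\G$ in a finite set.

No time lies in exactly one $\Sigma_k$. Near such a time, the equation $As=0$ would make $s_k\circ p_k$ a.e.\ equal to a continuous function. This function is locally constant off a countable set, so it takes countably many values and is constant.

Consider the subgraph of $\G$ with edges $\{t,(k,p_k(t))\}$, $t\in\Sigma_k$. Its components are finite, and its times have degree at least $2$. A phase point of type $k$ in it keeps all its neighbors in $(0,1)$, so it has degree at least $1/\theta_k$. This degree is at least $2$ for every type, and at least $3$ for all types but at most one. A nonempty component would thus contain a bicycle, contrary to Lemma \ref{lem:pattern}. So every $\Sigma_k$ is empty, and every $s_k$ is constant.
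\end{proof}

\begin{theorem}[Convergence with few periods]\label{thm:few}
For almost all phases and all $N_1,\dots,N_K$ with $\sum_k\theta_k<1$, there are $c,C>0$ and $\rho<1$ such that every $s\in\HH_0$ satisfies $\|As\|\ge c\|s\|$, and the least squares Gauss--Seidel iterates satisfy
\[
\|s-\tilde s^{(j)}\|\le C\rho^j\|s\|\qquad\text{for all }j\ge0.
\]
\end{theorem}

\begin{proof}
Since $A^*A\ge H^\chi$, Lemma \ref{lem:tree} and \eqref{eq:good} show that $A$ is bounded below on a closed subspace of finite codimension. So $A\HH_0$ is closed. By Lemma \ref{lem:kernel}, $A$ is bounded below on $\HH_0$.

The rest is the standard argument for cyclic projections. Let $P_k$ be the orthogonal projection onto $\{\alpha_k\,u\circ p_k:Q_0u=0\}$. One iteration maps the residual $r_0=Ae$ to $r_K$, where $r_k=(1-P_k)r_{k-1}$. Put
\[
g^2=\|r_0\|^2-\|r_K\|^2=\sum_k\|P_kr_{k-1}\|^2.
\]
Then $\|P_kr_0\|\le\sum_{i\le k}\|P_ir_{i-1}\|\le\sqrt K\,g$, and so
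\[
\|r_0\|^2=\sum_k\langle P_kr_0,\alpha_k\,e_k\circ p_k\rangle\le Cg\|e\|\le C'g\|r_0\|.
\]
Hence $\|r_K\|^2\le(1-C'^{-2})\|r_0\|^2$. The lower bound on $A$ transfers this decay to the shapes.
\end{proof}

\section{Examples}\label{sec:ex}

In this section all amplitudes equal $1$. In either form of the RDBR, $\tilde s^{(j)}$ is a bounded linear function of $f=As$. A bound $\|s-\tilde s^{(j)}\|\le C\rho^j\|s\|$ on $\HH_0$ with $\rho<1$ is therefore impossible unless $A$ is bounded below on $\HH_0$.

\subsection{The convergence ratio}

We show that for large $N$ the map \eqref{eq:error} has spectral radius at least $cN^{-1/2}$, for all phases with $c\le\phi_k'\le C$. Thus the exponent in Theorem \ref{thm:conv} is optimal when $d=2$.

Without the factor $1-Q_0$, the map preserves the space of constant tuples and is self-adjoint for the norm $(\sum_k\|s_k\circ p_k\|^2)^{1/2}$. The spectral radius in question is therefore its norm on the orthogonal complement of the constants.

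Choose $k$ with $N_k=N$, and $i\ne k$. Let $g=s_i\circ p_i$, where $s_i$ is the indicator of a short arc. The conditional expectation $g'=\E[g\mid p_k\bmod1]$ satisfies $g'\ge cg/N$, so
\[
\|g'\|^2=\langle g',g\rangle\ge c\|g\|^2/N.
\]
Subtracting the common mean lowers both squared norms by $\|g\|^4$, which is negligible as the arc shrinks. This proves the claim.

\subsection{The number of periods}\label{sub:thr}

Let the phases be any $C^2$ functions with positive derivatives such that $\sum_k1/\max p_k'>1+\eta$ for some $\eta>0$. A dimension count in the manner of Landau \cite{Landau} shows that $A$ is not bounded below on $\HH_0$.

Restrict $A$ to tuples in which $s_k$ is a trigonometric polynomial with mean zero and degree at most $\Lambda/\max p_k'$. Let $P$ project $L^2[0,1]$ onto the frequencies $|j|\le(1+\eta)\Lambda$. On the restricted space, $PA$ has a kernel of dimension at least $c\Lambda$ for large $\Lambda$.

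If $|n|\max p_k'\le\Lambda$ and $|j|>(1+\eta)\Lambda$, one integration by parts shows that the $j$th Fourier coefficient of $e^{2\pi\mathrm inp_k}$ is $O(1/|j|)$. So $(1-P)A$ has Hilbert--Schmidt norm $O(1)$ on the restricted space. The kernel of $PA$ therefore contains a unit vector $s$ with $\|As\|^2=O(1/\Lambda)$.

Now take $\bar\phi_k(t)=(1+\eps)t$ with $\eps>0$ small, and then take $\delta$ small. We have $\theta_k\le(1+O(\delta))/N_k$, which gives the following dichotomy.
\begin{itemize}
\item If $\sum_k1/N_k<1$, the Gauss--Seidel form converges linearly almost surely.
\item If $\sum_k1/N_k>1$, neither form converges linearly on $\HH_0$, for any value of the coefficients.
\end{itemize}
Taking $N_1=\dots=N_{K-1}=K-1$ and $N_K$ large shows that the constant $1$ in Theorem \ref{thm:few} cannot be increased. The experiment of \cite{XYD} that showed sublinear convergence has $K=2$ and $N_1=N_2=2$, so that $\sum_k1/N_k=1$.

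\subsection{An exceptional chirp}

Let $p_1=Nt$ and $p_2=N\log(1+t)$ with $N\ge2$. Put $\lambda=e^{1/N}$ and fix an integer $R$. By Dirichlet's approximation theorem, there are arbitrarily large $\xi$ such that each $\xi\lambda^j$, $1\le j\le R$, is within $1/R$ of an integer $n_j$. Define
\[
F(x)=\sum_{j=1}^R\cos(2\pi N\xi\lambda^jx),\qquad s_1(y)=\sum_{j=1}^R\cos(2\pi n_jy),\qquad s_2(y)=-F(\lambda^y)\quad(0\le y<1),
\]
and extend $s_2$ periodically. Then $|s_1(p_1(t))-F(1+t)|\le4\pi N$. Since $|F(\lambda x)-F(x)|\le2$, we also have $|s_2(p_2(t))+F(1+t)|\le2N$.

The mean of $s_2$ tends to zero as $\xi\to\infty$, and we subtract it. For large $\xi$ we obtain $s\in\HH_0$ with $\|As\|\le16N$ and $\|s_1\|^2=R/2$. As $R$ is arbitrary, $A$ is not bounded below. So ``almost all'' cannot be replaced by ``all'' in Theorems \ref{thm:conv} and \ref{thm:few}, even for analytic phases with a strictly monotone frequency ratio.

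\section{Conclusion}\label{sec:concl}

For almost all phase functions, the RDBR at large frequencies converges linearly to the exact shapes, with no well-differentiation condition and no smoothness of the shapes. Its least squares Gauss--Seidel form does so whenever $\sum_k\theta_k<1$. The constant in this condition is optimal, and so is the exponent of the ratio $N^{-1/2+o(1)}$ for $C^2$ phases. We have not determined the best ratio for smoother phases or the behavior when $\sum_k\theta_k=1$. It also remains open to find a checkable condition on a given tuple of phases that yields the same conclusions.

\end{document}
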